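# The Price of Lopping

Claude

*Autonomous unpublished manuscript*

## Lower Bounds for LebMeasure-Type Hypervolume Algorithms

**Abstract.** Fleischer's LebMeasure algorithm finds the hypervolume of $m$ points with $n$ objectives by lopping off one box at a time, always leaving a dominated region behind. This article proves that no algorithm of that kind, however it chooses its boxes, stays within a polynomial of the smallest partition of the region into boxes. For each fixed $n\ge 8$, some fronts split into $O(m)$ boxes but need $\Omega(m^\gamma)$ lops, where $\gamma\ge\max\{4/3,(n/8)^{0.207}\}$. When $n$ grows, the worst-case gap is superpolynomial and at most quasi-polynomial. A second construction, with very many objectives, gives regions that split into boxes detached from the reference point in at most three objectives, although every lopping needs a box detached in arbitrarily many. The examples have tied objective values. Without ties, the best lopping is within a factor $2^n$ of the smallest partition.

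## 1 Introduction

This article examines how far one method of calculating the hypervolume of Zitzler and Thiele [2] can be improved. The method is due to Fleischer [1], and its principle can be put as follows:

> Remove a box from the dominated region so that the remainder is again the dominated region of a list of points. Add the volume of the box to a running total, and repeat.

Call the resulting sequence of boxes a *lopping*. LebMeasure chooses its boxes by one particular rule, and the $O(m^3n^2)$ time bound claimed for that rule was refuted by While [3]. A better rule could choose larger boxes in a better order. The natural benchmark for all such rules is the least number $P$ of boxes that partition the region. Let $L$ be the least number of boxes in a lopping. Is $L$ always comparable to $P$?

The answer is no, and it comes in four parts:

1. With $n=2\cdot4^h$ objectives, $h\ge1$ fixed, there are fronts with $P=O(m)$ and $L=\Omega(m^{(4/3)^h})$ (Theorem 1).
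2. For arbitrarily large $s$, there are fronts with two-valued objectives, $n\le s$ and $P\le s$, for which $\log L\ge\frac15(\log s)^{1.26}$ (Theorem 2).
3. Call the number of objectives in which a box is detached from the reference point its *rank*. The dominated and undominated parts of a bounding box can both split into boxes of rank at most three while every lopping needs arbitrarily large rank. This is impossible with two in place of three (Theorem 3).
4. Every front satisfies $\log L\le 2\log^4(2nP)$, and fronts without ties satisfy $L\le2^nP$ (Theorem 4).

The lower bounds are unconditional. They apply to procedures that remove boxes one at a time, and not to other ways of evaluating the hypervolume. Their use of ties fits the discrete problems for which LebMeasure was designed.

Section 2 reviews earlier work, and Section 3 fixes the definitions. Section 4 gives the two constructions and the main results. Section 5 gives the upper bounds, and Section 6 lists what remains open. Proofs are collected in the appendices.

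## 2 Background

### 2.1 Considerations of Lopping vs. Partitioning

While's exponential lower bound [3] concerns the specific rule of LebMeasure. The #P-hardness of the hypervolume [4] and the reduction from the permanent [5] concern the problem itself. Neither kind of result shows that a short partition can be out of reach of lopping.

Worst-case counts of boxes do not show it either. For fixed $n$, the partition of Kaplan *et al.* [6], used for the hypervolume by Lacour *et al.* [7], has $O(m^{\lfloor n/2\rfloor})$ boxes, and some fronts need that many. For fronts without ties, this partition is itself a lopping (see B.4). So is the output of any recursion that cuts along axis-parallel hyperplanes until only boxes remain. Chan's faster algorithm [8] does not list the boxes of a partition.

### 2.2 Boolean Functions and Commutative Algebra

The same comparison occurs in two other subjects. For two-valued objectives, partitions are orthogonal disjunctive normal forms (DNFs), and loppings correspond to the shellable DNFs of reliability theory [9, 10]. In algebra, they correspond to Stanley decompositions and prime filtrations [11]. Maclagan and Smith [12] give a decomposition that does not come from a filtration. The theorem of Biró *et al.* [13] on the Stanley depth of the maximal ideal gives a gap of about a factor two in rank. I know of no earlier superpolynomial gap in size, and no example in which partitions have bounded rank and loppings do not.

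Both constructions below use known ingredients. The first iterates the four-input weighted majority, with which Savický [14] and Kothari *et al.* [15] separated subcube partitions from decision trees. A lopping need not come from a decision tree, so their lower bounds do not apply. The obstruction used here is homology, whose behaviour under such substitutions is described by Ayzenberg [16].

The second construction repeatedly thickens a cubical complex. Osajda [17] and Constantinescu *et al.* [18] used this device to raise cohomological dimension and regularity. The new point is that a version of it preserves partitions of rank three.

## 3 Mathematical Preliminaries and Definitions

All objectives are maximized, the reference point is the origin, and logarithms are to base 2. A *front* is a set of $m\ge1$ mutually non-dominated points of $(0,\infty)^n$. Its dominated region is the union of the sets $\prod_i(0,p_i]$ over its points $p$.

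For each objective $i$, choose numbers $0=c_{i,0}<c_{i,1}<\cdots$ that include all values of that objective. A vector $z\in\mathbb N^n$, where $\mathbb N=\{0,1,\dots\}$, stands for the *cell* $\prod_i(c_{i,z_i},c_{i,z_i+1}]$. The dominated cells form a finite *down-set* $D$: if $y\in D$ and $0\le x\le y$, then $x\in D$. The maximal cells correspond to the $m$ points. Conversely, every finite nonempty down-set arises from a front, with $c_{i,j}=j$.

**Definition 1.** *A* box *is a set $[a,b]=\{z\in\mathbb N^n:a\le z\le b\}$ with $a\le b$. Its* rank *is the number of indices $i$ with $a_i>0$. The rank of a partition into boxes is the largest rank of its boxes.*

When LebMeasure removes a box, it spawns one vector per objective and discards those that lie on a reference bound. The rank of the box is the number left for the dominance test.

**Definition 2.** *A* lopping *of a set $X\subseteq\mathbb N^n$ is an ordered partition $B_1,\dots,B_t$ of $X$ into boxes such that $x\le y$, $x\in B_i$ and $y\in B_j$ imply $j\le i$. The least numbers of boxes in a partition and in a lopping are $P(X)$ and $L(X)$.*

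For a down-set, the condition says exactly that a down-set remains after each removal. A box inside $D$ contains at most one maximal cell, so $m\le P(D)\le L(D)$.

Half-open boxes with arbitrary real end points give nothing more. Replace each by the cells whose upper corners it contains, and discard empty results. This preserves partitions and loppings and does not increase ranks. In particular, $P$ and $L$ do not depend on the chosen numbers $c_{i,j}$.

The cube $\{0,1\}^V$ will be identified with the family $2^V$ of subsets of $V$. A box $[a,b]$ then has rank $|a|$.

**Definition 3.** *Let $X\subseteq2^V$ be a down-set or a difference of two down-sets. Take the $\mathbb F_2$-vector space with basis $X$, graded by cardinality, and put*
$$\partial\sigma=\sum_{v\in\sigma:\ \sigma\setminus\{v\}\in X}(\sigma\setminus\{v\}).$$
*Its homology in degree $r$ is $H_r(X)$. If some homology is nonzero, $\operatorname{top}(X)$ is the largest $r$ with $H_r(X)\ne0$.*

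For a down-set, $H_r$ is reduced simplicial homology in dimension $r-1$. Two standard facts are used. Down-sets $X'\subseteq X$ give an exact sequence
$$\cdots\to H_{r+1}(X\setminus X')\to H_r(X')\to H_r(X)\to H_r(X\setminus X')\to\cdots.\tag{1}$$
The Künneth formula gives $H(X\times Y)=H(X)\otimes H(Y)$, so top degrees add in products. It also shows that a box with more than one element has zero homology.

## 4 The Limits of Lopping

All the lower bounds rest on the following form of the Morse inequalities.

**Lemma 1.** *If $\Delta\subseteq2^V$ is a down-set and $H_r(\Delta)\ne0$, then every lopping of $\Delta$ has a box consisting of a single set of size $r$.*

*Proof.* See A.1.

For example, the points $(2,2,1)$, $(2,1,2)$ and $(1,2,2)$ dominate seven cells, the proper subsets of $\{1,2,3\}$. Here $H_2\ne0$, so every lopping has a box of rank two. Yet there is a partition of rank one [12]:
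$$\{\emptyset\},\qquad[\{1\},\{1,2\}],\qquad[\{2\},\{2,3\}],\qquad[\{3\},\{1,3\}].\tag{2}$$
The last three boxes block one another cyclically, so none can be removed first. Both constructions amplify this cycle.

### 4.1 The Number of Lops

**Definition 4.** *Let $D$ be a down-set in a box $G=[0,g]$. The down-set $D^*\subseteq G^4$ consists of all $(z_0,z_1,z_2,z_3)$ such that either $z_1,z_2,z_3$ all lie in $D$, or $z_0$ and at least one of $z_1,z_2,z_3$ lie in $D$.*

The next lemma shows that this operation roughly cubes the size of a partition, but quadruples the degree of the obstruction.

**Lemma 2.**

*(a) If $D$ and $G\setminus D$ each split into at most $s$ boxes, then $D^*$ and $G^4\setminus D^*$ each split into at most $4s^3$ boxes.*

*(b) If $G=2^V$ with $V\neq\emptyset$ and $\operatorname{top}(D)=r$, then $\operatorname{top}(D^*)=4r+2$.*

*Proof.* See A.2.

**Theorem 1.** *For all integers $h,k\ge1$ there is a front with $n=2\cdot4^h$ objectives, each with values in $\{1,\dots,k+1\}$, such that*
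$$k^{3^h}\le m\le P\le(2k+2)^{3^h}\qquad\text{and}\qquad L\ge(k/4)^{4^h}.$$
*Hence for every fixed $n\ge8$ there are arbitrarily large fronts with $P=O(m)$ and $L=\Omega(m^\gamma)$, where*
$$\gamma=(4/3)^{\lfloor\log_4(n/2)\rfloor}\ge\max\{4/3,\ (n/8)^{0.207}\}.$$

*Proof.* See B.1.

**Theorem 2.** *For arbitrarily large $s$ there is a front in $\{1,2\}^n$ with $n\le s$, $P\le s$ and*
$$\log L\ge\tfrac15(\log s)^{\log_34}.$$
*In particular, no polynomial in $n$ and $P$ bounds $L$.*

*Proof.* See B.2.

A DNF is *orthogonal* if no assignment satisfies two of its terms. A positive DNF is *shellable* if its terms can be ordered so that the assignments first satisfied by each term form a subcube or the empty set.

**Corollary to Theorem 2:** For arbitrarily large $s$, some positive Boolean function of at most $s$ variables has an orthogonal DNF with at most $s$ terms, but each of its shellable DNFs has at least $2^{(\log s)^{1.26}/5}$ terms.

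*Proof.* See B.2.

### 4.2 The Number of Spawned Vectors

The second operation raises the degree of the obstruction while keeping the rank of the partition bounded.

**Definition 5.** *Let $\Delta\subseteq2^V$ be a nonempty down-set, and take $V'=\{0,1\}^V$ as a new set of objectives. For $\sigma\subseteq V'$, let $\delta(\sigma)\subseteq V$ be the set of coordinates in which two members of $\sigma$ differ. Define the down-set*
$$\Delta'=\{\sigma\subseteq V':\delta(\sigma)\in\Delta\}.$$

**Lemma 3.** *If $r\ge1$ and $H_r(\Delta)\ne0$, then $H_{r+1}(\Delta')\ne0$.*

*Proof.* See A.3.

The obvious way to certify that $\delta(\sigma)$ contains $d$ given coordinates uses $d+1$ members of $\sigma$: a first member, and one that differs from it in each coordinate. For $d=3$, the cycle (2) saves one member.

**Lemma 4.** *Let $N_d$ be the family of nonempty subsets of $\{0,1\}^d$ that are constant in no coordinate. For $0\le d\le3$, the family $N_d$ has a partition of rank at most three.*

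*Proof.* See A.4.

**Corollary to Lemma 4:** If $\Delta$ and $2^V\setminus\Delta$ have partitions of rank at most three, then so do $\Delta'$ and $2^{V'}\setminus\Delta'$.

*Proof.* See A.4.

**Theorem 3.** *Let $D$ denote a nonempty down-set in a box $G=[0,g]$.*

**Case 1 (rank two):** *If $G\setminus D$ has a partition of rank at most two, then $D$ has a lopping of rank at most one.*

**Case 2 (rank three):** *For every $r\ge1$ there is a $D$ such that $D$ and $G\setminus D$ both have partitions of rank at most three, but every lopping of $D$ has rank at least $r$. One may take $G=\{0,1\}^n$, where $n$ is a tower of $r$ twos.*

*Proof.* See B.3.

**Corollary to Theorem 3:** For every $r$ there are an $n$ and a squarefree monomial ideal $I\subset R=\mathbb F_2[x_1,\dots,x_n]$ such that $I$ and $R/I$ have Stanley depth at least $n-3$, while $I$ has depth at most $n-r$.

*Proof.* See B.3.

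## 5 Calculating a Short Lopping

This section shows that the gap of Theorem 2 cannot be made exponential. Let $U$ be the set of minimal elements of $\mathbb N^n\setminus D$, and let $u=|U|$. These are the local bounds of [7]. A short partition limits their number.

**Lemma 5.** *Every finite nonempty down-set satisfies $u\le(nP)^{\log2n}$ and $u\le2^nP$.*

*Proof.* See A.5.

The procedure below adapts the branching argument of Ehrenfeucht and Haussler [19] and of Fredman and Khachiyan [20]. Chattopadhyay *et al.* [21] prove related quasi-polynomial bounds for monotone Boolean functions.

Consider a box $K=[a,b]$. A maximal cell $p$ of $D$ is *live* if $p\ge a$, and its *active* coordinates are those with $p_i<b_i$. A vector $q\in U$ is *live* if $q\le b$, and its *active* coordinates are those with $q_i>a_i$. The procedure starts from the smallest box containing $D$.

**The CutAndLop Algorithm**

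```
CutAndLop(K):
    if no p is live: return
    if no q is live: output K; return
    if some live p has at most log 2m active coordinates:
        choose i, active for p, to maximize #{live q : q_i > p_i}
        c := p_i
    else:
        choose a live q with at most log 2u active coordinates
        choose i, active for q, to maximize #{live p : p_i < q_i}
        c := q_i - 1
    CutAndLop(K ∩ {z_i > c})
    CutAndLop(K ∩ {z_i ≤ c})
```

### 5.1 Complexity of the Lopping

Case 1 below counts the boxes that CutAndLop outputs. Case 2 follows by arranging the partition of [6, 7] as a lopping.

**Theorem 4.**

**Case 1 (any front):** $\log L\le2\log(2n)\log^3(2nP)$.

**Case 2 (no ties):** *If no two points agree in any objective, then $L\le2^nP$.*

*Proof.* See B.4.

## 6 Future Research and Conclusion

Requiring a dominated region to remain after every step has a cost that no selection rule can remove. With fixed $n$ and no ties, the cost is at most a constant factor. With ties, it can be a power that grows with $n$. A partition of rank three does not bound the rank of a lopping at all.

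Three questions remain open here. First, the least exponent $\alpha$ for which $\log L=O(\log^\alpha(2nP))$ is only located between $\log_34$ and $4$. Second, Theorem 1 does not say whether fewer than eight objectives allow a polynomial gap. Third, Case 1 of Theorem 3 uses a partition of the undominated part. It does not decide whether a rank-two partition of the dominated part alone bounds the rank of a lopping.

## References

1. Fleischer, M.: The measure of Pareto optima: Applications to multi-objective metaheuristics. Technical Report ISR TR 2002-32, University of Maryland (2002)
2. Zitzler, E., Thiele, L.: Multiobjective optimization using evolutionary algorithms: A comparative case study. In: PPSN V (1998)
3. While, L.: A new analysis of the LebMeasure algorithm for calculating hypervolume. In: EMO 2005, LNCS 3410 (2005)
4. Bringmann, K., Friedrich, T.: Approximating the volume of unions and intersections of high-dimensional geometric objects. Computational Geometry **43** (2010)
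5. Emmerich, M.T.M.: On the arithmetic complexity of hypervolume indicator computation and Klee's measure problem: Lower bounds via reduction from the permanent. arXiv:2612.01636 (2026)
6. Kaplan, H., Rubin, N., Sharir, M., Verbin, E.: Efficient colored orthogonal range counting. SIAM J. Comput. **38** (2008)
7. Lacour, R., Klamroth, K., Fonseca, C.M.: A box decomposition algorithm to compute the hypervolume indicator. Comput. Oper. Res. **79** (2017)
8. Chan, T.M.: Klee's measure problem made easy. In: FOCS (2013)
9. Ball, M.O., Provan, J.S.: Disjoint products and efficient computation of reliability. Operations Research **36** (1988)
10. Boros, E., Crama, Y., Ekin, O., Hammer, P.L., Ibaraki, T., Kogan, A.: Boolean normal forms, shellability, and reliability computations. SIAM J. Discrete Math. **13** (2000)
11. Herzog, J., Vladoiu, M., Zheng, X.: How to compute the Stanley depth of a monomial ideal. J. Algebra **322** (2009)
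12. Maclagan, D., Smith, G.G.: Uniform bounds on multigraded regularity. J. Algebraic Geom. **14** (2005)
13. Biró, C., Howard, D.M., Keller, M.T., Trotter, W.T., Young, S.J.: Interval partitions and Stanley depth. J. Combin. Theory A **117** (2010)
14. Savický, P.: On determinism versus unambiguous nondeterminism for decision trees. ECCC TR02-009 (2002)
15. Kothari, R., Racicot-Desloges, D., Santha, M.: Separating decision tree complexity from subcube partition complexity. arXiv:1504.01339 (2015)
16. Ayzenberg, A.: Substitutions of polytopes and of simplicial complexes, and multigraded Betti numbers. Trans. Moscow Math. Soc. **74** (2013)
17. Osajda, D.: A construction of hyperbolic Coxeter groups. Comment. Math. Helv. **88** (2013)
18. Constantinescu, A., Kahle, T., Varbaro, M.: Linear syzygies, hyperbolic Coxeter groups and regularity. Compositio Math. **155** (2019)
19. Ehrenfeucht, A., Haussler, D.: Learning decision trees from random examples. Information and Computation **82** (1989)
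20. Fredman, M.L., Khachiyan, L.: On the complexity of dualization of monotone disjunctive normal forms. J. Algorithms **21** (1996)
21. Chattopadhyay, A., Dahiya, Y., Lovett, S.: Exact versus approximate representations of Boolean functions in the De Morgan basis. Preprint (2025)
22. Björner, A.: Topological methods. In: Handbook of Combinatorics. Elsevier (1995)
23. Fröberg, R.: On Stanley–Reisner rings. Banach Center Publications **26** (1990)
24. Dirac, G.A.: On rigid circuit graphs. Abh. Math. Sem. Univ. Hamburg **25** (1961)

# A Proofs of Lemmas

## A.1 Proof of Lemma 1

*Proof.* Let $\Delta_j$ be the down-set left after $B_1,\dots,B_j$ have been removed. By (1),
$$\dim H_r(\Delta_{j-1})\le\dim H_r(\Delta_j)+\dim H_r(B_j).$$
The last remainder is empty, so $H_r(B_j)\ne0$ for some $j$. That box has a single element, and the element has size $r$. ∎

## A.2 Proof of Lemma 2

*Proof.* Put $E=G\setminus D$.

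(a) Suppose $z_1,z_2,z_3$ lie neither all in $D$ nor all in $E$. Then exactly one index $i$, read cyclically in $\{1,2,3\}$, has $z_i\in D$ and $z_{i+1}\in E$. Therefore $D^*$ is the disjoint union of
$$G\times D\times D\times D,\quad D\times D\times E\times G,\quad D\times G\times D\times E,\quad D\times E\times G\times D.$$
Exchanging $D$ and $E$ gives a partition of $G^4\setminus D^*$. Since $G$ is one box, each product splits into at most $s^3$ boxes.

(b) The box $G$ has zero homology, so (1) gives $H_{j+1}(E)\cong H_j(D)$. Hence $\operatorname{top}(E)=r+1$ and $\operatorname{top}(E^3)=3r+3$. The same argument in $G^3$ gives $\operatorname{top}(G^3\setminus E^3)=3r+2$.

The down-set $X=D\times(G^3\setminus E^3)$ lies in $D^*$ and has top degree $4r+2$. The difference $D^*\setminus X=E\times D^3$ has top degree $4r+1$. By (1), $H_j(D^*)\cong H_j(X)$ for all $j\ge4r+2$. ∎

## A.3 Proof of Lemma 3

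*Proof.* Let $Y$ be the union of those closed faces of the solid cube $[0,1]^V$ whose sets of free coordinates belong to $\Delta$. A set $\sigma$ belongs to $\Delta'$ exactly when it lies in the vertex set of one of these faces.

Thus $Y$ is covered by these faces, and the simplicial complex $\Delta'$ is covered by the simplices on their vertex sets. The two covers have the same nerve, and their nonempty intersections are cubes and simplices, respectively. The nerve theorem [22] states that a finite regular cell complex, covered by subcomplexes whose nonempty intersections are contractible, is homotopy equivalent to the nerve of the cover. Since $r\ge1$, it follows that $H_{r+1}(\Delta')$ is isomorphic to the $r$th cellular homology of $Y$ over $\mathbb F_2$.

The cellular chains of $[0,1]$ have a basis $p,w,e$. Here $p$ is one end point, $w$ is the sum of both end points, and $e$ is the edge. They satisfy $\partial e=w$ and $\partial p=\partial w=0$. The chains of $Y$ are spanned by those tensor products of $p,w,e$ whose sets of $e$-positions belong to $\Delta$.

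The boundary map preserves the set of $p$-positions. The tensors with no factor $p$ therefore span a direct summand. Sending each to its set of $e$-positions identifies this summand with the complex of Definition 3 for $\Delta$. So $H_r(\Delta)$ is a direct summand of $H_{r+1}(\Delta')$. ∎

## A.4 Proof of Lemma 4

To *scan* a list means to test its elements in order for membership in $\sigma$, stopping at the first member found. The scan *fails* if there is none. For any deterministic procedure made of scans, the sets $\sigma$ that give the same answers form a box. Its rank is the number of members found.

*Proof.* Let $d\le2$. Scan all vertices of $\{0,1\}^d$. While the vertices found agree in some coordinate, scan those that differ from them in the first such coordinate. All scans succeed exactly when $\sigma\in N_d$, and at most $d+1\le3$ vertices are found.

Now let $d=3$, and write $o=000$ and $t=111$. Split $N_3$ into two parts.

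**Part 1: sets with $\sigma\setminus\{o\}\in N_3$.** The vertex $o$ is left out of every scan. Scan the other seven vertices in order of nondecreasing number of ones, finding $x$. Then scan those at Hamming distance at least two from $x$, finding $y$. The vertices $x$ and $y$ agree in at most one coordinate. If they do agree in one, scan the vertices that differ from them there.

If all scans succeed, then $\sigma\setminus\{o\}\in N_3$. Conversely, let $\sigma\setminus\{o\}\in N_3$. The first and third scans cannot fail. The vertex $x$ has a neighbour $x^-$ with fewer ones, and $x^-\notin\sigma\setminus\{o\}$ by the choice of $x$. If the second scan failed, $\sigma\setminus\{o\}$ would consist of $x$ and some of its other neighbours. It would then be constant in the coordinate where $x$ and $x^-$ differ, a contradiction. So Part 1 has a partition of rank at most three.

**Part 2: the remaining sets.** These are the sets $\{o\}\cup\tau$ for which $\tau$ is nonempty, no coordinate is constantly 0 on $\tau$, and the set $J$ of coordinates constantly 1 on $\tau$ is nonempty. It suffices to partition these $\tau$ with rank at most two.

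Let $e_i$ be the $i$th unit vector, put $f_i=t-e_i$, and let $\{i,j,l\}=\{1,2,3\}$. We have $J=\{i\}$ exactly when $\tau$ lies in the square $\{e_i,f_j,f_l,t\}$ and contains one of its diagonals, $\{e_i,t\}$ or $\{f_j,f_l\}$. There are seven such sets. Six of them form the disjoint boxes
$$[\{e_i,t\},\{e_i,t,f_j,f_l\}]\qquad\text{and}\qquad[\{f_j,f_l\},\{f_j,f_l,e_i\}].$$
The seventh is $\{t,f_j,f_l\}$. Further, $J=\{i,j\}$ means $\tau=\{t,f_l\}$, and $J=\{1,2,3\}$ means $\tau=\{t\}$.

The sets not yet covered thus consist of $t$ together with a proper subset of $\{f_1,f_2,f_3\}$. As in (2), they are partitioned by the one-element box at $\{t\}$ and the three boxes $[\{t,f_i\},\{t,f_i,f_{i+1}\}]$, with cyclic indices. All these boxes have rank at most two. ∎

**Proof of the Corollary to Lemma 4**

*Proof.* The empty set belongs to $\Delta'$ and is taken as a box by itself. Let $[a,b]$ be a box of either given partition, so that $|a|\le3$. It suffices to partition the nonempty sets $\sigma$ with $a\subseteq\delta(\sigma)\subseteq b$.

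Such a set lies in exactly one of the subcubes $Q\subseteq\{0,1\}^V$ obtained by fixing the coordinates outside $b$. Fix $Q$, and let $\pi:Q\to\{0,1\}^a$ be the projection. The remaining condition on $\sigma\subseteq Q$ is $\pi(\sigma)\in N_{|a|}$.

Lemma 4 splits $N_{|a|}$ into boxes $[A,B]$ with $|A|\le3$. To decide whether $\pi(\sigma)\in[A,B]$, require $\sigma\subseteq\pi^{-1}(B)$ and scan the fibre $\pi^{-1}(x)$ for each $x\in A$. The successful outcomes are disjoint boxes of rank $|A|$. ∎

## A.5 Proof of Lemma 5

*Proof.* Fix a partition of $D$ into $P$ boxes. Let $q\in U$ and $T=\{i:q_i>0\}$. This set is nonempty because $0\in D$.

For $i\in T$, the cell $q-e_i$ lies in a box $[a^i,b^i]$ of the partition. Then $a^i\le q$, and $b^i_i=q_i-1$ because $q\notin D$. For distinct $i,j\in T$ the two boxes differ, since $b^j_i\ge q_i$. They cannot both contain $q-e_i-e_j$, so $a^i_j=q_j$ or $a^j_i=q_i$.

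Say that $i$ *beats* $j$ if $a^i_j=q_j$. Among any $t$ indices, one beats at least $(t-1)/2$ of the others. Select it, delete it and those it beats, and repeat. This gives a set $T'$ of at most $\log(n+1)\le\log2n$ indices such that every other index of $T$ is beaten by one of them.

Let $\hat a^i$ be $a^i$ with its $i$th entry replaced by $b^i_i+1$. Then $q$ is the coordinatewise maximum of the vectors $\hat a^i$ with $i\in T'$. Each such vector is determined by a box and an index. Hence $u\le(nP)^{\log2n}$.

For the second bound, let $Y=[q-\sum_{i\in T}e_i,\ q]$. The set $D\cap Y=Y\setminus\{q\}$ has odd size. A box that meets $Y$ does so in a number of cells that is a power of two. So some box $[a,b]$ of the partition meets $Y$ in exactly one cell. This forces $q_i\in\{a_i,b_i+1\}$ for all $i$, and one box accounts for at most $2^n$ vectors $q$. ∎

# B Proofs of Theorems

By Definition 2, the nonempty intersections of a lopping of $D$ with a box $Y$ form a lopping of $D\cap Y$. Definition 4 also commutes with restriction: $D^*\cap(Y_0\times\cdots\times Y_3)$ is determined, by the same rule, by the four sets $D\cap Y_j$.

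## B.1 Proof of Theorem 1

*Proof.* Let $G_0=\{0,\dots,k\}^2$ and $D_0=\{(x,y)\in G_0:x+y\le k-1\}$. Put $G_{j+1}=G_j^4$ and $D_{j+1}=D_j^*$. The front is the one given by $D_h$.

Both $D_0$ and its complement split into at most $k+1$ columns. Since $2\cdot4s^3=(2s)^3$, Lemma 2(a) gives $2P(D_h)\le(2k+2)^{3^h}$.

The set $D_0$ has $k$ maximal cells. By induction, the top cell $g$ of $G_j$ is not in $D_j$. If $p_1,p_2,p_3$ are maximal in $D_j$, then $(g,p_1,p_2,p_3)$ is therefore maximal in $D_{j+1}$. Hence $m\ge k^{3^h}$.

Now take any lopping of $D_h$. Choose a maximal cell of $D_0$ in each of the $4^h$ coordinate pairs, and let $v\in G_h$ be their concatenation. There are $k^{4^h}$ choices. Put $Y=v+\{0,1\}^n\subseteq G_h$.

In each pair, only the lowest of the four cells of $Y$ lies in $D_0$. So $D_h\cap Y$ is a copy of the down-set obtained from $\{\emptyset\}\subset2^{\{1,2\}}$ by applying Definition 4 $h$ times. Since $\operatorname{top}(\{\emptyset\})=0$, Lemma 2(b) shows that it has nonzero homology.

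By Lemma 1, some box $[a,b]$ of the lopping meets $Y$ in a single cell. Then $v_i\in\{a_i-1,b_i\}$ for every $i$. One box thus serves at most $2^n=4^{4^h}$ choices of $v$, and $L\ge(k/4)^{4^h}$.

For general $n\ge8$, take $h=\lfloor\log_4(n/2)\rfloor$ and append constant objectives. These change none of $m$, $P$ and $L$. Let $k$ tend to infinity. Finally, $(4/3)^h=(4^h)^{1-\log_43}$, with $4^h>n/8$ and $1-\log_43>0.207$. ∎

## B.2 Proof of Theorem 2

*Proof.* Use $D_h$ from B.1 with $k=1$, and put $s=4^{3^h}$. Then $P\le s$ and $n=2\cdot4^h\le s$.

Let $W$ contain exactly one coordinate from each pair. The down-set $D_h\cap2^W$ is obtained from $\{\emptyset\}\subset2^{\{1\}}$ by applying Definition 4 $h$ times. By Lemma 2(b), its top degree is
$$r=\tfrac23(4^h-1)\ge\tfrac12\,4^h.$$
By Lemma 1, any lopping of $D_h$ has a box $[a,b]$ that meets $2^W$ in a single set of size $r$. Since $2^W$ is a down-set, that set is $a$.

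A fixed set of size $r$ lies in at most a fraction $2^{-r}$ of the sets $W$. Therefore
$$\log L\ge r\ge\tfrac12\left(\tfrac12\log s\right)^{\log_34}\ge\tfrac15(\log s)^{\log_34}.\qquad∎$$

**Proof of the Corollary to Theorem 2**

*Proof.* Let $f(x)=1$ exactly when $\mathbf 1-x\in D_h$. This function is positive, and a partition of $D_h$ gives an orthogonal DNF for it. In a shellable DNF, each initial segment of terms defines a positive function, and each term adds at most one subcube. Complementing all coordinates and reversing the order turns these subcubes into a lopping of $D_h$. ∎

## B.3 Proof of Theorem 3

*Proof.* **Case 1.** The argument reduces to chordal graphs, as in Fröberg's theorem on linear resolutions [23]. Let $V=\{(i,j):1\le j\le g_i\}$. Define order-preserving maps $\varphi:2^V\to G$ and $\psi:G\to2^V$ by
$$\varphi(\sigma)_i=\max\bigl(\{0\}\cup\{j:(i,j)\in\sigma\}\bigr),\qquad\psi(z)=\{(i,j)\in V:j\le z_i\}.$$
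Put $\Delta=\varphi^{-1}(D)$. Since $\varphi\psi$ is the identity, $D=\psi^{-1}(\Delta)$.

The preimage $\varphi^{-1}([a,b])$ splits into boxes of the same rank as $[a,b]$. To see this, forbid every $(i,j)$ with $j>b_i$, and scan $(i,a_i),\dots,(i,b_i)$ for each $i$ with $a_i>0$. Hence $2^V\setminus\Delta$ has a partition of rank at most two.

Every minimal set outside $\Delta$ is the lower corner of its box, so it has at most two elements. Thus $\Delta$ is the family of cliques of a graph $\Gamma$ on $\{v:\{v\}\in\Delta\}$.

Suppose a set $W$ induces a cycle of length at least four in $\Gamma$. The sum of $(-1)^{|\sigma|}$ over $\Delta\cap2^W$ is $1-|W|+|W|=1$. The sum over $2^W\setminus\Delta$ is therefore $-1$. A box with more than one element contributes zero, so some box of the partition meets $2^W$ in a single set of odd size. That set is the lower corner of the box, and so has size one. This is impossible, because all one-element subsets of $W$ lie in $\Delta$.

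Hence $\Gamma$ is chordal. By Dirac's theorem [24], every nonempty chordal graph has a vertex $v$ whose closed neighbourhood $C$ is a clique. The cliques containing $v$ form the box $[\{v\},C]$. Remove this box, delete $v$, and repeat, ending with the box $\{\emptyset\}$. The result is a lopping of $\Delta$ of rank at most one.

Since $(i,j)\in\psi(z)$ means $z_i\ge j$, the nonempty preimages of these boxes under $\psi$ are boxes of rank at most one. They form a lopping of $D$.

**Case 2.** Let $V_1=\{1,2\}$ and $\Delta_1=\{\emptyset,\{1\},\{2\}\}$. Then $H_1(\Delta_1)\ne0$, and the one-element boxes of $2^{V_1}$ have rank at most two. Put $V_{r+1}=V_r'$ and $\Delta_{r+1}=\Delta_r'$, so that $|V_r|$ is a tower of $r$ twos.

By the Corollary to Lemma 4, $\Delta_r$ and its complement have partitions of rank at most three. By Lemma 3, $H_r(\Delta_r)\ne0$. By Lemma 1, every lopping of $D=\Delta_r$ has a box of rank $r$. ∎

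**Proof of the Corollary to Theorem 3**

*Proof.* Write $V=V_r$, and let $I$ be generated by the monomials $x^{V\setminus\sigma}$ with $\sigma\in\Delta_r$. A monomial lies in $I$ exactly when its set of missing variables lies in $\Delta_r$.

The monomials whose sets of missing variables lie in $[a,b]$ span $x^{V\setminus b}\,\mathbb F_2[x_v:v\notin a]$. This is a Stanley space of dimension $n-|a|$. The two partitions therefore give Stanley decompositions of $I$ and $R/I$ with all dimensions at least $n-3$.

In multidegree $(1,\dots,1)$, the Koszul complex of $I$ is the complex of Definition 3 for $\Delta_r$. So $\operatorname{Tor}_r(I,\mathbb F_2)\ne0$, and the Auslander–Buchsbaum formula gives $\operatorname{depth}I\le n-r$. ∎

## B.4 Proof of Theorem 4

*Proof.* **Case 1.** Use only the objective values of the front as grid lines within its range. The smallest box $[0,g]$ containing $D$ then has $g_i<m$ for all $i$.

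If no $p$ is live in $K=[a,b]$, then $K$ misses $D$. If no $q$ is live, then $K\subseteq D$. Otherwise, choose a random corner $z$ of $K$ by an independent fair coin in each coordinate. Either $z\le p$ for a live $p$, or $z\ge q$ for a live $q$. For a vector with $t$ active coordinates, the corresponding event has probability $2^{-t}$. So some live $p$ has $t\le\log2m$, or some live $q$ has $t\le\log2u$.

For any live $p$ and $q$ we have $q\not\le p$. Hence some coordinate satisfies $a_i\le p_i<q_i\le b_i$, and it is active for both. The choices in CutAndLop can therefore be made, and both parts of each cut are nonempty. If a cut separates cells $x\le y$, then $y$ lies in the part processed first. So the output is a lopping.

In a cut chosen from $p$, at least a fraction $1/\log2m$ of the live $q$ cease to be live in the lower part. In a cut chosen from $q$, at least a fraction $1/\log2u$ of the live $p$ cease to be live in the upper part. Call a step into such a part *productive*.

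Along a path of the recursion, there are at most $1+\log(2m)\ln u\le\log(2m)\log(2u)$ productive steps of the first kind. The same bound holds for the second kind. A path has at most $\sum_i g_i<nm$ steps, and a leaf is determined by the positions of the productive steps on its path. Consequently,
$$\log L\le2\log(2m)\log(2u)\log(nm).$$
Now use $m\le P$, together with $\log2u\le\log(2n)\log(2nP)$ from Lemma 5.

**Case 2.** The sweep below is that of [6, 7]. Write ${\downarrow}A$ for the down-set generated by $A$. We first prove the following statement by induction on $d$.

*If no two members of a finite set $A\subset\mathbb N^d$ agree in any coordinate, then $X=[0,b]\setminus{\downarrow}A$ has a lopping in which every lower corner is a minimal element of $X$.*

For $d=0$, the set $X$ is empty or a single cell. For $d\ge1$, let $\bar z$ denote $z$ without its first coordinate. For $y\in[0,\bar b]$, put
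$$\eta(y)=\max\bigl(\{0\}\cup\{p_1+1:p\in A,\ \bar p\ge y\}\bigr).$$
This function is nonincreasing, and $X=\{(x,y):\eta(y)\le x\le b_1\}$.

The level set $\eta=0$ is $[0,\bar b]\setminus{\downarrow}\{\bar p:p\in A\}$. A positive level equals $p_1+1$ for a unique $p\in A$, and its level set is
$$[0,\min(\bar b,\bar p)]\setminus{\downarrow}\{\bar w:w\in A,\ w_1>p_1\}.$$
The induction hypothesis applies to each level set. For the levels $c\le b_1$ in increasing order, list the boxes $[c,b_1]\times B$, where $B$ runs through the lopping of level $c$. Since $\eta$ is nonincreasing, this is a lopping of $X$.

Let $(c,a)$ be one of its lower corners. Lowering $c$ leaves $X$. Lowering a coordinate of $a$ leaves the level set, hence raises $\eta$, and so also leaves $X$. This proves the statement.

Apply it to the maximal cells of $D$, with $b=g+\mathbf 1$. For each level $c\ge1$, replace $[c,b_1]\times B$ by $[0,c-1]\times B$, and discard level 0. In the same order, these boxes form a lopping of $D$. They correspond to distinct minimal elements $(c,a)$ of $[0,b]\setminus D$, all of which lie in $U$. By Lemma 5, $L\le u\le2^nP$. ∎
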